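\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Complete monotonicity of Student's quantiles\\ in the degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $t_{p,\alpha}$ be the upper $\alpha$-quantile of Student's distribution with $p$ degrees of freedom. For every $\alpha\in(0,\frac12)$, we prove that $(-1)^n\partial_p^n\ln t_{p,\alpha}>0$ for all $n\ge1$ and all real $p>0$. Hence every positive power of $t_{p,\alpha}$ is completely monotone in $p$. The proof rests on a zero-free holomorphic extension of the quantile to the half-plane $\Re p>0$. Corollaries concern total positivity, tail means and order statistics. We also show that complete monotonicity fails for some ratios of two Student quantiles, and for sufficiently low quantiles of the $F_{m,p}$ distribution when $m<1$ or $m>2$.

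\medskip\noindent
\textbf{AMS subject classifications:} Primary 60E15; secondary 62E15, 26A48, 33B20.

\noindent
\textbf{Keywords:} Student's distribution, quantiles, complete monotonicity, total positivity, inverse incomplete beta function.
\end{abstract}

\section{Summary and discussion}

For real $p>0$, write
\[
f_p(x):=\frac{\Gamma(\frac{p+1}2)}{\sqrt{\pi p}\,\Gamma(\frac p2)}\Big(1+\frac{x^2}p\Big)^{-(p+1)/2},
\qquad G_p(x):=\int_x^\infty f_p(v)\dd v
\]
for Student's density and tail function, and let $p=\infty$ correspond to the standard normal law. Given $\alpha\in(0,\frac12)$, define the critical value $t_p=t_{p,\alpha}>0$ by
\[
G_p(t_p)=\alpha,\qquad\text{and put}\qquad \beta:=1-2\alpha,\quad s:=-\ln(1-\beta).
\]
Thus, $p\mapsto t_p$ is a column of the $t$-table.

A smooth function $h$ on an open half-line is completely monotone (CM) if $(-1)^nh^{(n)}\ge0$ for all $n\ge0$. A smooth positive function $h$ is logarithmically completely monotone (LCM) if $(-1)^n(\ln h)^{(n)}\ge0$ for all $n\ge1$; equivalently, if $h^r$ is CM for every $r>0$. For positive functions,
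\[
\text{LCM}\implies\text{CM}\implies\text{nonincreasing and log-convex}.
\]
The CM functions on $(0,\infty)$ are the Laplace transforms of nonnegative measures on $[0,\infty)$. Finite pointwise limits and finite-valued mixtures of CM functions are CM. See \cite{SSV} for these facts.

Pinelis \cite{pinelis} proved that $G_q/G_p$ decreases on $[0,\infty)$ whenever $0<p<q\le\infty$. In particular, $t_p$ decreases in $p$; for earlier results to this effect see \cite{dunn,ghosh}. We ask whether this is the first of an infinite sequence of alternating inequalities. The answer is yes, at every level $\alpha\in(0,\frac12)$ and in the strongest of the three senses above.

\begin{theorem}\label{th:main}
For each $\alpha\in(0,\frac12)$ there is a continuous function $k\colon(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:main}
\ln\frac{t_p}{t_\infty}=\int_0^\infty e^{-p\tau}\,k(\tau)\,\frac{\mathrm d\tau}\tau\quad\text{for all }p>0.
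\end{equation}
In particular, $t_p$ is LCM in $p$, and $(-1)^n\partial_p^n\ln t_p>0$ for all $n\ge1$ and $p>0$.
\end{theorem}

An LCM function on $(0,\infty)$ extends holomorphically and without zeros to the half-plane $\HH:=\{p\in\mathbb C\colon\Re p>0\}$. For an implicitly defined function, this is already a strong requirement. We establish it first, in a quantitative form.

\begin{theorem}\label{th:complex}
For each $\alpha\in(0,\frac12)$, the function $p\mapsto t_p$ extends holomorphically to $\HH$, and
\[
\Re\frac{t_p^2}{p\sinh^2(s/p)}>0\quad\text{for all }p\in\HH.
\]
\end{theorem}

Theorem~\ref{th:complex} allows one to recover $k$ from the argument of $t_p$ at purely imaginary degrees of freedom $p=-i\om$. We show that this argument is monotone for $\om\ge5s/(2\pi)$, and that the factor $\sinh(s/p)$ outweighs any negative contribution of the smaller values of $\om$.

Here are some consequences of Theorem~\ref{th:main}. Let $\Delta h(p):=h(p+1)-h(p)$.

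\begin{corollary}\label{cor:1}
Take any $\alpha\in(0,\frac12)$ and $r>0$.
\begin{enumerate}[(i)]
\item For all $n\ge1$ and $p>0$, one has $(-\Delta)^nt_p^r>0$ and $(-\Delta)^n\ln t_p>0$. For instance, $t_{p+1}^2<t_p\,t_{p+2}$.
\item The kernel $(p,q)\mapsto t_{p+q}^r$ is strictly totally positive of every order. That is, $\det(t_{p_i+q_j}^r)_{i,j=1}^n>0$ whenever $0<p_1<\dots<p_n$ and $0<q_1<\dots<q_n$.
\end{enumerate}
\end{corollary}

Let $T_p$ be a random variable with density $f_p$.

\begin{corollary}\label{cor:2}
Take any $r>0$.
\begin{enumerate}[(i)]
\item If $w\ge0$ is a Borel function, $p_0\ge0$, and $\int_0^{1/2}t_{p,\alpha}^r\,w(\alpha)\dd\alpha$ is finite for $p>p_0$, then this integral is CM in $p>p_0$.
\item For $\alpha\in(0,\frac12)$, the tail moment $\E(T_p^r\,|\,T_p>t_{p,\alpha})$ is CM in $p>r$. The case $r=1$ is the expected shortfall.
\item The $r$th moment of the $j$th largest of $n$ independent copies of $|T_p|$ is CM in $p>r/j$.
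\end{enumerate}
\end{corollary}

Two natural extensions of Theorem~\ref{th:main} are false. For real $m>0$ and $\beta\in(0,1)$, let $Q_{m,p}(\beta)$ be the point at which the distribution function of Fisher's $F_{m,p}$ law equals $\beta$, so that $Q_{1,p}(\beta)=t_p^2$.

\begin{proposition}\label{prop}\
\begin{enumerate}[(i)]
\item There are $0<\alpha_1<\alpha_2<\frac12$ such that $t_{p,\alpha_1}/t_{p,\alpha_2}$ is not CM in $p>0$.
\item If $m\in\{1,2\}$, then $Q_{m,p}(\beta)$ is LCM in $p>0$ for every $\beta$. If $0<m<1$ or $m>2$, then for all sufficiently small $\beta$ it is not even CM in $p>0$.
\end{enumerate}
\end{proposition}

So, Student's value $m=1$ is the smallest one for which all the quantiles are CM. Part (ii) settles all integers $m$; we leave the range $1<m<2$ open.

The closest earlier result that we know of is due to Askitis \cite{askitis}, who studied beta quantiles as functions of a parameter. In the present notation, his Proposition~1.3 and Theorem~1.4 show that $p\ln(1+t_p^2/p)$ is decreasing and convex in $p$, from which one can deduce that $t_p^2$ is convex. Convexity of the median of the gamma distribution was proved by Berg and Pedersen \cite{BP}. Monotonicity of the mean length of Student's interval in the sample size is treated by Kagan and Malinovsky \cite{KM}. These results concern the first two orders only, and we are not aware of a previous proof that $t_p$ is log-convex.

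Our question was suggested by a formula in the proof of the first lemma of \cite{pinelis}:
\[
\frac{\mathrm d}{\mathrm dp}\ln f_p(0)=\frac1p\int_0^1\frac{v^p\dd v}{(1+v)^2}.
\]
Only its sign is needed there, but the right-hand side is visibly CM. Since $t_p/\beta\to1/(2f_p(0))$ as $\beta\downarrow0$, this is the limit case $\alpha\uparrow\frac12$ of Theorem~\ref{th:main}.

\section{Proofs}

The symbols $\Arg$ and $\Log$, and powers of complex numbers, refer to principal branches; $\arg$ and $\log$ denote continuous branches. For $a\in\HH$, $|z|<1$ and $\la\in\HH$, let
\begin{gather}
B(a):=\int_0^\infty\frac{e^{-av}\dd v}{\sqrt{1-e^{-v}}}=\frac{\sqrt\pi\,\Gamma(a)}{\Gamma(a+\frac12)},\notag\\
\Phi_a(z):=\int_0^\infty\frac{e^{-av}\dd v}{\sqrt{1-ze^{-v}}},\qquad K_a(z):=\sqrt{1-z}\;\Phi_a(z),\notag\\
I_a(\la):=\frac{e^{-a\la}\,\Phi_a(e^{-\la})}{B(a)}=1-\frac1{B(a)}\int_0^\la\frac{e^{-av}\dd v}{\sqrt{1-e^{-v}}}.\label{eq:I}
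\end{gather}
The function $B$ continues meromorphically, and the reflection formula gives
\begin{equation}\label{eq:kappa}
\kappa=\kappa(p):=i\tan\frac{\pi p}2=i\,\frac{B(\frac{1-p}2)}{B(\frac p2)}.
\end{equation}

We treat the quantile as the solution of a differential equation in the level, a familiar device (see e.g.\ \cite{SS}). For real $p>0$, put $x:=t_p/\sqrt p$ and $\ell:=\ln(1+x^2)$. Since $\mathrm dt_p/\mathrm d\beta=1/(2f_p(t_p))$, these functions of $\beta\in[0,1)$ satisfy
\begin{equation}\label{eq:ode}
x'=\tfrac12B(\tfrac p2)\,e^{(p+1)\ell/2},\qquad \ell'=B(\tfrac p2)\,x\,e^{(p-1)\ell/2},\qquad x(0)=\ell(0)=0.
\end{equation}
This system makes sense for complex $p$, and its solution always satisfies $e^\ell=1+x^2$. The first task is to show that the solution does not blow up before $\beta=1$. The next lemma will be applied with $a=p/2$ if $\Re p\ge\frac12$, and with $a=(1-p)/2$ otherwise.

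\begin{lemma}\label{lem:curve}
Let $\Re a\ge\frac14$. Then $|\Arg B(a)|<\frac\pi4$, and the problem
\begin{equation}\label{eq:ode2}
y'=\tfrac12B(a)\,e^{(a-1)\la},\qquad \la'=B(a)\,y\,e^{a\la},\qquad y(0)=\la(0)=0
\end{equation}
has a solution $y=y_a(b)$, $\la=\la_a(b)$ on $[0,1)$. For $0<b<1$, one has $\la\in\HH$ and
\begin{equation}\label{eq:curve}
y=\sqrt{1-e^{-\la}},\qquad I_a(\la)=1-b,\qquad \la'=\frac{K_a(e^{-\la})}{1-b}\in\HH.
\end{equation}
Moreover, $|\Arg y|<\frac\pi4$ and $|\la|\le-6\ln(1-b)$. As $b\uparrow1$, one has $\Re\la\to\infty$ and $e^{-a\la}=O(1-b)$.
\end{lemma}

\begin{proof}
Write $K:=K_a$. Since $|1-z|\le2|1-ze^{-v}|$, one has $|K|\le4\sqrt2<6$. Integration by parts gives
\begin{equation}\label{eq:P}
zK'(z)+P(z)K(z)=1,\quad\text{where}\quad P(z):=a+\frac z{2(1-z)}.
\end{equation}
Note that $\Re P>\Re a-\frac14\ge0$ in the unit disc.

We claim that $\Re K>0$ in the disc. The argument is a standard one in the theory of differential subordinations \cite{MM}. We have $K(0)=1/a\in\HH$. If $z_0$ were a zero of $\Re K$ of least modulus, then $z_0$ would minimize $\Re K$ over $|z|\le|z_0|$, and so $z_0K'(z_0)$ would be real and nonpositive. By \eqref{eq:P}, $K(z_0)$ would then be a positive multiple of $1/P(z_0)\in\HH$, a contradiction.

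As $z\to1$ in the disc, $\Phi_a(z)\to B(a)$, while $\Arg(1-z)$ can be held at any value in $(-\frac\pi2,\frac\pi2)$. Hence $|\Arg B(a)|\le\frac\pi4$. For $\Re a>\frac14$ this inequality is strict, by the open mapping theorem. For $a=\frac14+iv$, the reflection formula shows that $B(a)$ is a positive multiple of $1/\sin\pi a$, so that $|\Arg B(a)|=\arctan\tanh\pi|v|<\frac\pi4$.

The local solution of \eqref{eq:ode2} satisfies $y^2=1-e^{-\la}$. Also, $y$ is odd and $\la$ is even in $b$, with
\begin{equation}\label{eq:small}
y=\tfrac12B(a)\,b+O(b^3),\qquad\la=\tfrac14B(a)^2b^2+O(b^4).
\end{equation}
So $\la$ enters $\HH$, and \eqref{eq:curve} holds for as long as $\la$ stays there. Since $K$ is bounded and $\Re K>0$, the function $\Re\la$ increases, the solution continues to all of $[0,1)$, and the bounds on $\Arg y$ and $|\la|$ follow. For $b\ge\frac12$ the point $e^{-\la}$ stays in a compact part of the disc, on which $\Re K$ is bounded away from $0$. Thus $\Re\la\to\infty$. The last claim follows from \eqref{eq:I}, because $\Phi_a(0)\ne0$.
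\end{proof}

For $p$ in the strip $S:=\{0\le\Re p\le\frac12\}$ and $b\in[-1,1]$, let
\[
u_p(b):=-\frac1p\Log(1-\kappa b),\qquad h_p(b):=\frac{\sinh u_p(b)}{ib},
\]
extended by continuity to $p=0$ and to $b=0$.

\begin{lemma}\label{lem:h}\
\begin{enumerate}[(i)]
\item If $p\in S\cap\HH$, $j\in\mathbb Z$, and $p\,(u_p(b)+\pi ij)$ is real, then $b=j=0$.
\item The function $h$ is continuous and zero-free on $S\times[-1,1]$. Normalize its argument by $\arg h_0(0)=0$. Then $\eta(p):=\max_b|\arg h_p(b)|$ is continuous and bounded on $S$, and vanishes on the imaginary axis.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1\pm\kappa=e^{\pm\pi ip/2}/\cos\frac{\pi p}2$. Also, $\Im\kappa>0$ if $p\in S\cap\HH$, and $\kappa\in(-1,1)$ if $\Re p=0$. So $u$ and $h$ are continuous, and
\[
u_p(0)=0,\qquad u_p(1)-u_p(-1)=\pi i.
\]
If $\Re p>0$, then $\Im(p\,u_p(b))=-\Arg(1-\kappa b)$ strictly increases in $b$, with total increment $\pi\Re p$. This yields (i) and, as $h_p(0)=\kappa/(ip)\neq0$, shows that $h_p$ has no zeros. If $\Re p=0$, then $u_p(b)/i$ is real and strictly increasing, with total increment $\pi$; hence $h_p>0$.

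It remains to bound $\eta(p)$ for large $|\Im p|$. The moduli of the two points $1\pm\kappa$ are then asymptotic to $2$ and $2e^{-\pi|\Im p|}$, in some order. The segment between them subtends the angle $\pi\Re p\le\frac\pi2$ at the origin, so its distance from the origin is at least $1/\sqrt2$ times the smaller modulus. Therefore, for large $|\Im p|$,
\[
\big|\ln|1-\kappa b|\big|<\pi|\Im p|\quad\text{and}\quad|\Arg(1-\kappa b)|\le\pi\Re p,
\]
whence $|u_p(b)|<\pi$. Now write
\[
h_p(b)=\prod_{j\ge1}\Big(1+\frac{u_p(b)^2}{\pi^2j^2}\Big)\cdot\tan\frac{\pi p}2\cdot\frac1p\cdot\int_0^1\frac{\mathrm dv}{1-\kappa bv}.
\]
The argument of the infinite product is at most $\sum_j\arcsin j^{-2}$ in modulus, and each of the other three factors lies in the closed right half-plane.
\end{proof}

Where the solution of \eqref{eq:ode} exists, put
\[
R(p,\beta):=\frac{x(\beta)}{\sinh(s/p)},\qquad R(p,0):=\tfrac p2B(\tfrac p2).
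\]
This is continuous in $\beta$. We take $\arg R$ to be continuous in $\beta$, starting from the branch of $\arg R(\cdot,0)$ on $\HH$ that vanishes for real $p$.

\begin{lemma}\label{lem:strip}
If $0<\Re p<\frac12$, then \eqref{eq:ode} has a solution on $[0,1)$. Moreover, $R(p,\beta)\ne0$ and $|\arg R(p,\beta)|\le\frac\pi4+\eta(p)$ for all $\beta\in[0,1)$.
\end{lemma}

\begin{proof}
Let $a:=(1-p)/2$, and take $y$ and $\la$ from Lemma~\ref{lem:curve}, extended to $(-1,1)$ by parity. The idea is to view the tail function as a Schwarz--Christoffel map with complex exponents.

\step{Step 1: a slit plane.}
Let $D$ be the plane with the slits $2\pi ij-\la([0,1))$, $j\in\mathbb Z$, removed. Each slit meets every vertical line of the closed left half-plane exactly once. So $D$ is simply connected and contains $\HH$. The domain $\Omega:=\exp(D)\cup\{\infty\}$ is the sphere cut along a simple arc from $1$ to $0$. Let $\overline\Omega$ be the closed topological disc obtained by adjoining to $\Omega$ the two banks and the two ends of this arc. We regard $2\pi i$-periodic functions of $\ell\in D$ as functions of $e^\ell\in\Omega$.

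Let $X(\ell)$ be the branch of the square root of $e^\ell-1$ on $D$ that is positive for $\ell>0$, and let
\[
\zeta(\ell):=1-\frac1{B(p/2)}\int_0^\ell\frac{e^{av}}{X(v)}\dd v,\qquad g(\ell):=e^{p\ell/2}\zeta(\ell).
\]
On $\HH$ we have $X=e^{\ell/2}\sqrt{1-e^{-\ell}}$ and $\zeta=I_{p/2}$. Hence $X(\ell+2\pi i)=-X(\ell)$ on $D$ and, by \eqref{eq:I}, $g$ is a holomorphic function on $\Omega$ with $g(\infty)\ne0$.

Let $\Sigma$ be the part of the left half-plane between the slits $j=0$ and $j=1$. Since $X(\pm\pi i)=\pm i\sqrt2$, we have $X=\pm i\sqrt{1-e^\ell}$, with the upper sign on $\Sigma$ and the lower sign on $\Sigma-2\pi i$. Comparing derivatives and limits at $0$, and using \eqref{eq:kappa}, we get
\[
\zeta(\ell)=1\mp\kappa\,\big(1-I_a(-\ell)\big)
\]
on these two sets. (This is a case of the classical connection formula for the hypergeometric function.) Parametrize the slit $j=0$ as $-\la(b)$, with $b>0$ on its upper bank and $b<0$ on its lower bank. Then
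\begin{equation}\label{eq:banks}
X=iy(b)\quad\text{and}\quad\zeta=1-\kappa b\quad\text{on the banks}.
\end{equation}
The points of the closure of $\Sigma$ are $-\la(b)+iv$ with $0\le b<1$ and $0\le v\le2\pi$. Since $e^{-a\la(b)}\to0$ as $b\uparrow1$, we see that $\zeta\to1-\kappa$ uniformly as $\Re\ell\to-\infty$ in $\Sigma$.

\step{Step 2: $g$ has no zeros.}
Take $b_0$ close to $1$. Let $\ell$ run along the banks from $b=-b_0$ to $b=b_0$, and then vertically upwards by $2\pi i$. Then $e^\ell$ traverses the boundary of the part of $\Omega$ outside the circle of radius $|e^{-\la(b_0)}|$ about $0$. Along this path, $p\ell/2$ changes by $\pi ip$. As $b_0\uparrow1$, the change of $\log\zeta$ tends to $\Log(1-\kappa)-\Log(1+\kappa)=-\pi ip$. The change of $\log g$ lies in $2\pi i\mathbb Z$, and so it is $0$ for all $b_0$ close to $1$. By the argument principle, $g\ne0$ in $\Omega$.

\step{Step 3: the functions $u$ and $W$.}
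Choose $\log g$ on $\Omega$ with limit $0$ at the point $1$, and put
\[
u:=\frac\ell2-\frac1p\log g,\qquad W:=e^{-2u}.
\]
Then $\zeta=e^{-pu}$ and $u(\ell+2\pi i)=u(\ell)+\pi i$. By \eqref{eq:banks}, $u=u_p(b)$ on the banks, and $u\to u_p(1)$ as $\Re\ell\to-\infty$ in $\Sigma$. So $W$ is holomorphic on $\Omega$ and continuous on $\overline\Omega$, with $W(\infty)=0$. By Lemma~\ref{lem:h}(i),
\begin{equation}\label{eq:avoid}
\text{no point $e^{-2v/p}$ with real $v\ne0$ is a boundary value of $W$.}
\end{equation}
The set $W(\Omega)$ is open and bounded, and its boundary consists of boundary values of $W$. The connected unbounded curve $\{e^{-2v/p}\colon v<0\}$ therefore misses $W(\Omega)$, and so does its limit point $1$. That is, $\sinh u\ne0$ on $D$.

\step{Step 4: existence of the solution.}
Near $0$, the function $X$ maps $D$ onto one side of the analytic arc $b\mapsto iy(b)$, whose tangent at $0$ has the direction $iB(a)$. This side contains the small positive numbers, so it is the side to which $B(a)$ points. The local solution of \eqref{eq:ode} satisfies $x\sim\frac12B(\frac p2)\beta$, and $B(\frac p2)/B(a)=\cot\frac{\pi p}2\in\HH$. Hence $\ell(\beta)\in D$ and $x(\beta)=X(\ell(\beta))$ for small $\beta>0$.

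For as long as $\ell(\beta)$ remains in $D$, we have $x=X(\ell)$ and $\frac{\mathrm d}{\mathrm d\beta}\zeta(\ell)=-1$, so that
\[
u(\ell(\beta))=s/p,\qquad W(\ell(\beta))=e^{-2s/p}.
\]
Let $\beta$ be confined to a compact subinterval of $(0,1)$. By \eqref{eq:avoid}, $e^{\ell(\beta)}$ is then confined to a compact subset of $\Omega\setminus\{\infty\}$. Also, $\ell=2u+\frac2p\log g$ stays bounded. So $\ell(\beta)$ stays in a compact subset of $D$. The solution therefore continues, with $\ell\in D$, to all $\beta\in(0,1)$.

\step{Step 5: the argument.}
The function
\[
\widetilde R:=\frac X{\sinh u}=\frac{2Xe^{-\ell/2}\,e^{(\log g)/p}}{1-W}
\]
is holomorphic and zero-free on $\Omega$, and $R(p,\beta)=\widetilde R(\ell(\beta))$. It extends continuously to $\overline\Omega$, with the nonzero boundary values
\[
\frac{y(b)/b}{h_p(b)},\qquad-1\le b\le1,
\]
where $y(\pm1):=\pm1$. At $b=0$ this value is $B(a)/(2h_p(0))=R(p,0)$, and continuity there holds because $pu\sim2X/B(\frac p2)$ as $\ell\to0$. Further, $\arg R(p,0)=\Arg B(a)-\arg h_p(0)$, since both sides are continuous in $p$ and vanish for real $p$. So the relevant branch of $\arg\widetilde R$ has the boundary values $\Arg(y(b)/b)-\arg h_p(b)$. These are at most $\frac\pi4+\eta(p)$ in modulus, and the maximum principle completes the proof.
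\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complex}]
If $\Re p\ge\frac12$, then $\ell:=\la_{p/2}$ and $x:=e^{\ell/2}y_{p/2}$ solve \eqref{eq:ode} on $[0,1)$. In view of Lemma~\ref{lem:strip}, the solution thus exists on $[0,1)$ for every $p\in\HH$, and $R\ne0$. By the holomorphic dependence of solutions on parameters, $t_p:=\sqrt p\;x(\beta)$ is the required extension, and
\begin{equation}\label{eq:factor}
t_p=\sqrt p\,\sinh(s/p)\,R(p,\beta).
\end{equation}

Fix $\beta$. The function $\arg R$ is harmonic in $p\in\HH$ and vanishes for real $p$. For $\Re p\ge\frac12$,
\[
\arg R=\Im\Big(\frac\ell2-\frac sp\Big)+\Arg y_{p/2}(\beta)-\Arg(1-e^{-2s/p}),
\]
which is bounded because $|\ell|\le6s$. By Lemmas~\ref{lem:h} and~\ref{lem:strip}, $\arg R$ is therefore bounded on all of $\HH$, and $\limsup|\arg R|\le\frac\pi4$ at each point of the imaginary axis. The maximum principle for bounded harmonic functions gives
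\begin{equation}\label{eq:argR}
|\arg R|<\tfrac\pi4\quad\text{on }\HH,
\end{equation}
and hence $\Re R^2>0$.
\end{proof}

For Theorem~\ref{th:main} we need two more lemmas. The first describes the quantile at imaginary degrees of freedom.

\begin{lemma}\label{lem:phase}
Fix $\beta\in(0,1)$ and let $\om_*:=5s/(2\pi)$. For $\om\ge\om_*$ one has $b_\om:=\beta\coth\frac{\pi\om}2<1$, and the function
\[
\om\mapsto\Arg y_{(1+i\om)/2}(b_\om)
\]
is negative and decreasing on $[\om_*,\infty)$.
\end{lemma}

\begin{proof}
Take any $\om>0$, let $a:=(1+i\om)/2$, and consider the following functions of $b\in(0,1)$:
\[
\la_a=:\rho-i\vp,\qquad r:=e^{-\rho},\qquad z:=e^{-\la}=re^{i\vp},\qquad L:=\la',\qquad U:=\frac{y'}y=\frac{zL}{2(1-z)}.
\]
Here $\rho$ and $\vp$ are real, and $\rho'>0$. By \eqref{eq:ode2},
\begin{equation}\label{eq:LU}
L'/L=aL+U=P(z)L,\qquad U'/U=-\bar aL-U.
\end{equation}
So $(1/L)'=-P(z)$. Since $1/L=(1-b)/K_a(z)\to0$ as $b\uparrow1$, we obtain
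\begin{equation}\label{eq:avg}
\frac1{L(b)}=\int_b^1P(z(v))\dd v,\qquad 4P(z)=1+2i\om+\frac{\sinh\rho+i\sin\vp}{\cosh\rho-\cos\vp}.
\end{equation}
We shall also use the formulas
\begin{equation}\label{eq:Phi}
\Phi_a(z)=\int_0^\infty\frac{e^{-i\om v/2}\dd v}{(e^v-z)^{1/2}},\qquad
a\Phi_a(z)=\frac1{\sqrt{1-z}}-\frac z2\int_0^\infty\frac{e^{-i\om v/2}\dd v}{(e^v-z)^{3/2}},
\end{equation}
the second of which comes from integration by parts. A strictly decreasing integrable function on $(0,\infty)$ has a positive sine transform. Therefore,
\begin{equation}\label{eq:signs}
\Im B(a)<0,\qquad\Im K_a<0\ \text{ on }(-1,1),\qquad\Im(aK_a)<0\ \text{ on }(-1,0).
\end{equation}

\step{Step 1: $|\vp'|\le2\om\rho'$ on $(0,1)$.}
The ratio $|\vp'|/\rho'=|\Im(1/L)|/\Re(1/L)$ tends to $\om$ as $b\uparrow1$ and, by \eqref{eq:small}, to $|\tan\Arg B(a)^2|$ as $b\downarrow0$. So its supremum $\mu$ is finite. Since $|\sin\vp|\le\mu\rho\le\mu\sinh\rho$, \eqref{eq:avg} gives
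\begin{equation}\label{eq:mu}
|\Im(1/L)|-\mu\Re(1/L)\le\tfrac14(2\om-\mu)(1-b).
\end{equation}
Suppose that $\mu>2\om$. Then the supremum is not attained in $(0,1)$, so it equals the limit at $0$. As $1/L=2/(B(a)^2b)+O(b)$, the left-hand side of \eqref{eq:mu} then tends to $0$ as $b\downarrow0$. This is a contradiction.

\step{Step 2: for some $b_1\in(0,1)$, one has $\vp'>0$ on $(0,b_1]$, $\vp(b_1)=\pi$, and $\vp>\pi$ on $(b_1,1)$.}
By \eqref{eq:small} and \eqref{eq:signs}, $\vp>0$ for small $b$, and $\vp'>0$ whenever $\vp\in\pi\mathbb Z$. Also $\vp\to\infty$ as $b\uparrow1$, because $\vp'/\rho'\to\om$. So $\vp$ stays positive and crosses $\pi$ exactly once, at some point $b_1$. On $(0,b_1)$ we have $\Im P>0$. By \eqref{eq:avg}, $\Im(1/L(b))\ge\Im(1/L(b_1))>0$ there, that is, $\vp'>0$.

\smallskip
On $(0,b_1]$, put $\gamma:=-\Arg L\in(0,\frac\pi2)$ and $\nu:=-\Arg(1-z)\in[0,\frac\pi2)$. Then $\vp$ and $\nu$ are the angles at $0$ and $1$ of the triangle with vertices $0$, $1$, $z$. Hence
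\[
\theta:=\Arg U=\vp+\nu-\gamma\in(-\tfrac\pi2,\pi).
\]

\step{Step 3: $0<\theta<\frac12(\vp+\om\rho)$ on $(0,b_1]$.}
We have $\theta(0+)=0$, since $U\sim1/b$. By \eqref{eq:LU},
\[
\theta'=\tfrac12(\vp'+\om\rho')-|U|\sin\theta.
\]
So $\theta'>0$ wherever $\theta\le0$, and one such point would force $\theta(0+)<0$. Thus $\theta>0$, and the upper bound follows by integration.

\step{Step 4: $\vp'>\om\rho'$ on $(0,b_1]$.}
The claim is that $\Im(aL)<0$. It holds at $b_1$, by \eqref{eq:signs}. At a zero of $\Im(aL)$ in $(0,b_1)$ we would have $aL>0$, and then $\Im(aL)'=aL\Im U>0$ by \eqref{eq:LU} and Step~3. So $\Im(aL)$ could not be negative at $b_1$.

\smallskip
Since $\theta(b_1)=\pi-\gamma(b_1)>\frac\pi2$, there is a first point $b_2\in(0,b_1)$ at which $\theta=\frac\pi2$.

\step{Step 5: one has}
\begin{equation}\label{eq:b2}
1-b_2\tanh\tfrac{\pi\om}2<e^{-2\pi\om/5}.
\end{equation}
In this step all functions are evaluated at $b_2$. Steps 1, 3 and 4 give $\om\rho<\vp\le2\om\rho$ and $\vp+\om\rho>\pi$, whence
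\[
\vp>\tfrac\pi2\quad\text{and}\quad\om\rho>\tfrac\pi3.
\]
The angle of the triangle at $z$ is $\varepsilon:=\pi-\vp-\nu=\frac\pi2-\gamma$, and $\varepsilon<\cot\gamma<1/\om$ by Step~4. By the law of sines, $\sin\nu=r\sin\varepsilon\le\sin r\varepsilon$. So $\nu\le r\varepsilon$, and
\[
\om\vp>\pi\om-1-r.
\]
Since $\Re z<0$, \eqref{eq:Phi} gives $|a\Phi_a(z)|\le1+r/3\le e^{r/3}$. Also,
\[
|aB(a)|^2=\frac{\pi(1+\om^2)}{2\om}\tanh\frac{\pi\om}2=2\sum_{j=1,3,5,\dots}\frac{1+\om^2}{j^2+\om^2}\ge\frac{\pi^2}4.
\]
Let $M:=(1-b_2)e^{\pi\om/2}$. As $1-b_2=|I_a(\la)|$ and $2\Re(a\la)=\rho+\om\vp$, the last three estimates yield
\[
M^2\le\frac4{\pi^2}\,e^{1-\rho}\,e^{5r/3}.
\]
Put $q:=\pi\om/5$, so that $1/\rho<15q/\pi^2$. Then
\[
e^{1-\rho}\le\frac1\rho<\frac{15q}{\pi^2},\qquad
\frac53\,r\le\frac{25}{63}+\frac74\,r^2\le\frac{25}{63}+\frac7{8e\rho}<\frac25+\frac q2.
\]
Since $60e^{2/5}<\pi^4$, it follows that $M^2<qe^{q/2}\le e^q-1$. By the Cauchy--Schwarz inequality,
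\begin{align*}
1-b_2\tanh\tfrac{\pi\om}2&=e^{-\pi\om/2}\big(\operatorname{sech}\tfrac{\pi\om}2+M\tanh\tfrac{\pi\om}2\big)\\
&\le e^{-\pi\om/2}\sqrt{1+M^2}<e^{-\pi\om/2+q/2},
\end{align*}
which is \eqref{eq:b2}.

\step{Step 6: conclusion.}
By \eqref{eq:I} and \eqref{eq:curve}, $bB(a)=\int_0^\la e^{-v a}(1-e^{-v})^{-1/2}\dd v$. Differentiate this in $a$ with $b$ fixed, and take the curve $\la$ itself as the path of integration. This gives
\[
\frac{\partial_a\la}L=b\,\frac{B'(a)}{B(a)}+\int_0^b\la(v)\dd v.
\]
In the integral for $B'(a)$, replace $(0,\infty)$ by the arc $\la((0,b])$ followed by a horizontal ray. The ray contributes $O\big((1+|\la|)|e^{-a\la}|\big)$, which tends to $0$ as $b\uparrow1$ by Lemma~\ref{lem:curve}. So $B'(a)/B(a)=-\int_0^1\la(v)\dd v$, and therefore
\[
\partial_a\Log y=-U\Lambda,\quad\text{where}\quad\Lambda:=\int_0^b\!\!\int_b^1\big(\la(v_2)-\la(v_1)\big)\dd v_2\dd v_1.
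\]
Let $0<b<b_2$. Then $U$ lies in the open first quadrant. By Step~2 and the monotonicity of $\rho$, $\Lambda$ lies in the open fourth quadrant. Hence
\[
\Arg y=-\frac\nu2<0,\qquad\partial_b\Arg y=\Im U>0,\qquad\partial_\om\Arg y=-\tfrac12\Re(U\Lambda)<0.
\]
If $\om\ge\om_*$, then $1-\beta=e^{-s}\ge e^{-2\pi\om/5}$, so that $b_\om<b_2$ by \eqref{eq:b2}. As $b_\om$ decreases in $\om$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:trig}
Let $C(\xi):=\sum_{j\ge1}(1-\cos\frac\xi j)$ and $A(\xi):=\int_0^\xi|\sin v|\dd v$. Then $4C(\xi)>A(\frac52\xi)$ for all $\xi>0$.
\end{lemma}

\begin{proof}
The function $(1-\cos v)/v^2$ decreases on $(0,\pi]$. Hence
\begin{equation}\label{eq:C}
C(\xi)\ge\frac{\pi^2\xi^2}6\,\frac{1-\cos v}{v^2}\quad\text{if }0<\xi\le v\le\pi.
\end{equation}
For $\xi\le\frac25\pi$, take $v=\frac52\xi$ to get $4C(\xi)\ge\frac{8\pi^2}{75}A(\frac52\xi)>A(\frac52\xi)$.

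Next, $1-\cos v\le\frac45v$ on $[0,\pi]$. Indeed, this holds at the endpoints, and at the only interior local maximum of $1-\cos v-\frac45v$ one has $\cos v=-\frac35$ and $v>2$. By periodicity of $|\sin|$, it follows that $A(\frac52\xi)\le2\xi$. So it suffices to show that $C(\xi)>\xi/2$ for $\xi\ge\frac25\pi$.

By \eqref{eq:C}, $C(\xi)\ge\frac23\xi^2>\xi/2$ on $[\frac25\pi,\frac\pi2]$, and $C(\xi)\ge\frac13\xi^2>\xi/2$ on $[\frac\pi2,\pi]$. Finally, let $\xi\ge\pi$. The function $1-\cos(\xi/j)$ is at most $2$ and decreases in real $j\ge\xi/\pi$. Comparison with an integral gives
\[
C(\xi)\ge\xi\int_0^\pi\frac{1-\cos v}{v^2}\dd v-2\ge\Big(\frac\pi2-\frac{\pi^3}{72}\Big)\xi-2>1.14\,\xi-2>\frac\xi2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\beta$. The bounded harmonic function $\arg R$ is the Poisson integral of its boundary values, and it changes sign under conjugation of $p$. Let $\chi(\om)$ be its boundary value at $p=-i\om$, defined for almost all $\om>0$. By \eqref{eq:argR}, $|\chi|\le\frac\pi4$.

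Let $\om\ge\om_*$, $p=-i\om$ and $a=(1-p)/2$. Then $\kappa=\tanh\frac{\pi\om}2>\beta$. By \eqref{eq:kappa} and \eqref{eq:ode2}, the functions
\[
x=iy_a(\cdot/\kappa),\qquad\ell=-\la_a(\cdot/\kappa)
\]
solve \eqref{eq:ode} on $[0,\beta]$. The coefficients of \eqref{eq:ode} are holomorphic near this value of $p$. So $R$ extends continuously to it, with the value $y_a(b_\om)/\sin(s/\om)$. Since $0<s/\om\le\frac25\pi$, we get $\chi(\om)=\Arg y_a(b_\om)$. By Lemma~\ref{lem:phase}, the function $\frac\pi4+\chi\,\mathbf 1_{[\om_*,\infty)}$ is nonnegative, nonincreasing and right-continuous on $(0,\infty)$. Hence
\begin{equation}\label{eq:split}
\tfrac\pi4+\chi(\om)=c+\sigma\big((\om,\infty)\big)+\chi(\om)\,\mathbf 1_{(0,\om_*)}(\om)
\end{equation}
for some constant $c\ge0$ and some finite nonnegative measure $\sigma$ on $(0,\infty)$.

Now let $p>0$. Differentiate the Poisson formula
\[
\arg R(p+iv,\beta)=\frac1\pi\int_0^\infty\Big(\frac p{p^2+(v+\om)^2}-\frac p{p^2+(v-\om)^2}\Big)\chi(\om)\dd\om
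\]
in $v$ at $v=0$. By the Cauchy--Riemann equations,
\[
-\partial_p\ln R=\frac2\pi\int_0^\infty N_p(\om)\chi(\om)\dd\om,\quad\text{where}\quad N_p(\om):=\frac{2p\om}{(p^2+\om^2)^2}.
\]
Note that $\int_0^\infty N_p(\om)\dd\om=1/p$ and
\begin{gather*}
N_p(\om)=\int_0^\infty e^{-p\tau}\,\tau\sin\om\tau\dd\tau,\\
\int_0^vN_p(\om)\dd\om=\frac{v^2}{p(p^2+v^2)}=\int_0^\infty e^{-p\tau}(1-\cos v\tau)\dd\tau.
\end{gather*}
The last identity and the product formula for $\sinh$ show that
\begin{equation}\label{eq:sinh}
-\partial_p\ln\big(p\sinh(s/p)\big)=2\int_0^\infty e^{-p\tau}C(s\tau/\pi)\dd\tau.
\end{equation}
So, by \eqref{eq:factor},
\[
-\partial_p\ln t_p=2\int_0^\infty e^{-p\tau}C(s\tau/\pi)\dd\tau+\frac2\pi\int_0^\infty N_p(\om)\big(\tfrac\pi4+\chi(\om)\big)\dd\om.
\]
By \eqref{eq:split} and Fubini's theorem, this equals $\int_0^\infty e^{-p\tau}k(\tau)\dd\tau$, where
\[
k(\tau):=2C\Big(\frac{s\tau}\pi\Big)+\frac2\pi\Big(c+\int(1-\cos v\tau)\,\sigma(\mathrm dv)+\int_0^{\om_*}\chi(\om)\,\tau\sin\om\tau\dd\om\Big).
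\]
The function $k$ is continuous. With $\xi:=s\tau/\pi$ we have $\om_*\tau=\frac52\xi$, and Lemma~\ref{lem:trig} gives
\[
k(\tau)\ge2C(\xi)-\tfrac12A(\tfrac52\xi)>0.
\]
Since $t_p\to t_\infty$ as $p\to\infty$, integration over $(p,\infty)$ yields \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Let $\mu(\mathrm d\tau):=k(\tau)\dd\tau/\tau$. By \eqref{eq:main}, $\ln(t_p/t_\infty)$ and $t_p^r$ are the Laplace transforms of $\mu$ and of $\mu_r:=t_\infty^r\sum_{j\ge0}r^j\mu^{*j}/j!$, respectively. Both measures charge every subinterval of $(0,\infty)$. The operator $-\Delta$ multiplies the measure by $1-e^{-\tau}$, which gives (i). By the basic composition formula \cite{karlin}, the determinant in (ii) equals
\[
\int_{\tau_1<\dots<\tau_n}\det(e^{-p_i\tau_j})\,\det(e^{-q_i\tau_j})\,\mu_r(\mathrm d\tau_1)\cdots\mu_r(\mathrm d\tau_n).
\]
The two determinants in the integrand are nonzero and have the same sign.
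\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
The integral in (i) is a mixture of CM functions. For (ii), take $w$ proportional to the indicator of $(0,\alpha)$. For (iii), take $w(\alpha)$ proportional to $\alpha^{j-1}(1-2\alpha)^{n-j}$. The integrals are finite in the stated ranges because $t_{p,\alpha}=O(\alpha^{-1/p})$ as $\alpha\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
With $\mathrm B(\cdot,\cdot)$ denoting the beta function, the number $Y:=mQ_{m,p}(\beta)/p$ is determined by
\begin{equation}\label{eq:F}
\int_0^Yv^{m/2-1}(1+v)^{-(m+p)/2}\dd v=\beta\,\mathrm B(\tfrac m2,\tfrac p2).
\end{equation}
Let $\Psi(Y):=\int_0^Yv^{m/2-1}(1+v)^{-m/2}\dd v$. Since $\mathrm B(\frac m2,\frac p2)\sim2/p$ as $p\downarrow0$,
\begin{equation}\label{eq:scale}
Y\to\Psi^{-1}(\xi)\quad\text{if }p\downarrow0\text{ and }2\beta/p\to\xi\in(0,\infty).
\end{equation}
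For $m=1$ this says that $t_p/\sqrt p\to\sinh(\xi/2)$.

(i) Suppose that all the ratios in question are CM. Take $c>1$, $p=\varepsilon q$, $1-2\alpha_1=c\pi\varepsilon$ and $1-2\alpha_2=\pi\varepsilon$, and let $\varepsilon\downarrow0$. We find that $\sinh(c\pi/q)/\sinh(\pi/q)$ is CM in $q>0$. This ratio exceeds $1$, so it remains CM after we subtract $1$ and divide by $c-1$. Letting $c\downarrow1$ shows that
\[
\frac\pi q\coth\frac\pi q=1+\sum_{j\ge1}\frac2{1+j^2q^2}=1+2\int_0^\infty e^{-q\tau}H(\tau)\dd\tau
\]
is CM, where $H(\tau):=\sum_{j\ge1}\frac1j\sin\frac\tau j$ is the Hardy--Littlewood function. By uniqueness of the Laplace transform, $H\ge0$ on $(0,\infty)$. However, Alzer, Berg and Koumandos \cite{ABK} proved that $H$ is unbounded below on $(0,\infty)$; see also \cite{kuznetsov}.

(ii) The case $m=1$ is Theorem~\ref{th:main}. For $m=2$ we have $Q_{2,p}(\beta)=e^{s/p}\,p\sinh(s/p)$, which is LCM by \eqref{eq:sinh}. For the other values of $m$, suppose that $Q_{m,p}(\beta)$ is CM in $p$ along a sequence $\beta\downarrow0$.

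Let $m>2$. By \eqref{eq:F}, $\beta^{-2/m}Q_{m,p}(\beta)\to\frac pm\big(\frac m2\mathrm B(\frac m2,\frac p2)\big)^{2/m}$ for each fixed $p$. This limit is positive and tends to $0$ as $p\downarrow0$, so it is not CM, a contradiction.

Let $m<1$. By \eqref{eq:scale} with $p=2\beta q$, the function $q\,\Psi^{-1}(1/q)$ is CM. Hence $\Psi^{-1}$ extends holomorphically from $(0,\infty)$ to $\HH$. On the other hand, $\Psi$ is the Schwarz--Christoffel map of the upper half-plane onto the half-strip bounded by $[0,\infty)$, $[0,\xi_0]$ and $\xi_0+[0,\infty)$, where $\xi_0:=\Psi(-1)=\pi\cot\frac{\pi m}2+\pi i$. Since $m<1$, both the open half-strip and $\xi_0$ lie in $\HH$. As $\xi\to\xi_0$ in the half-strip, $|1+\Psi^{-1}(\xi)|$ is of the exact order $|\xi-\xi_0|^{2/(2-m)}$. The exponent lies strictly between $1$ and $2$, which is impossible for a function holomorphic at $\xi_0$.
\end{proof}

\end{document}
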